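# Least-Cost Campaigns and the Incubation Period in Social Norm Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

In the norm-diffusion model of Wang, Cianfanelli, Como and Mei, initial conditions just above a separatrix produce a long silence followed by an outbreak. We ask what would place a society in such a special state, and show that a cost-minimizing campaigner does. We consider a fixed strongly connected network of groups in which full adoption can sustain advocacy. It starts at a stable silent equilibrium with some supporters in every group, and a campaigner buys exposure at linear cost. Without a deadline, the infimum cost $E$ of an outbreak is given by one convex program per group and is approached only by concentrating on a single group. If the campaign must be short, computing the infimum cost is NP-hard. If a supercritical level of support must be reached by a large time $T$, the infimum cost is $E+L^2T^{-1}+\frac32L^2\Theta T^{-4/3}+O(T^{-3/2})$, with explicit constants. Every campaign within $o(T^{-4/3})$ of this cost produces a small wave of advocacy, then an incubation period of length asymptotic to $\Theta T^{2/3}$, and then the outbreak.

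## 1 Introduction

### 1.1 Background

A norm can gain private support while it is almost absent from public life, so that its eventual success comes as a surprise [2]. Wang, Cianfanelli, Como and Mei [1] capture this with two mechanisms: persuasion is permanent, whereas advocates tire and must be mobilized again. They prove that trajectories starting before the trough and at distance $\varepsilon$ above a separatrix remain almost silent for a time of order at least $\varepsilon^{-1/2}$ before the outbreak.

In that analysis the initial condition is supplied by an outside event, and a long incubation requires an event of almost exactly critical size. Many norms, however, are promoted deliberately and with limited means. This suggests two questions. What is the cheapest way to cause an outbreak? Does a campaigner who faces a deadline avoid the incubation period, or choose to create one?

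### 1.2 Literature Review

Resurgence after a long quiet period also occurs in reinfection models [3]. Pagliara and Leonard [4] analyze it on networks and design controls that guarantee eradication or spread. Least-cost interventions have mainly been studied for threshold models, where both seeding [5] and the allocation of partial incentives [6] are NP-hard. Recent work gives combinatorial reformulations and bounds [7], and approximate solutions on large networks [8]. Timing can reduce the seed requirement in non-progressive threshold models, although the problem remains hard [9]. The role of the leading left eigenvector in triggering opinion cascades is identified in [10].

Several of our ingredients have precedents elsewhere. Our convex set of harmless budgets resembles the convex set of feasible demands of a DC power grid [11]. An excess cost of the form $L^2/T$, obtained from the Cauchy–Schwarz inequality, is the thermodynamic-length principle [12]. Sivak and Crooks [13] apply it to thermally activated barrier crossing and find that optimal protocols linger at the barrier. The inverse-square-root passage time near a fold is classical [14], and prescribed sweeps through a fold obey fractional power laws [15]. Optimal control that prevents tipping in the scalar saddle-node normal form is treated in [16]. To our knowledge, optimal campaigns for the model of [1] have not been studied, even for one population, and the $T^{-4/3}$ cost term and the associated incubation law are new.

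### 1.3 Statement of Contribution

We obtain three results under the assumptions of Section 2. First, we determine exactly which budget allocations can cause an outbreak. The remaining allocations form a convex set, so the cheapest campaigns concentrate on one group, even in a symmetric network. Second, we show that this simplicity depends on patience. For campaigns confined to one unit of time, the infimum cost can be larger by an arbitrary factor and is NP-hard to compute. Third, we find the first three terms of the cost of meeting a distant deadline, and prove that all sufficiently cheap campaigns incubate, with an explicit duration and profile. The lower bounds hold for arbitrary integrable campaigns, including pulsed ones and those that address many groups.

### 1.4 Organization

Section 2 defines the model and Section 3 describes its two possible outcomes. Section 4 derives a balance law and the associated geometry. Section 5 contains the main theorems, and Section 6 concludes. Three technical lemmas are proved in the Appendix.

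## 2 Model Set-up and Notations

Vector inequalities are entrywise, $|\cdot|$ is the maximum norm, and $e_k$ is the $k$th unit vector. We write $[v]$ for the diagonal matrix with diagonal $v$, and $\rho$ for the spectral radius.

**1) Belief and advocacy.** There are $n\ge1$ groups. In group $i$, a fraction $x_i$ supports the norm and a fraction $y_i\le x_i$ advocates it. The contact matrix $W\ge0$ is nonzero and irreducible, and
$$
\dot x_i=\alpha_i(1-x_i)p_i,\qquad \dot y_i=\beta_i(x_i-y_i)p_i-\gamma_iy_i,\qquad p=Wy+u, \tag{1}
$$
with $\alpha_i,\beta_i,\gamma_i>0$. The model of [1] is the case $n=1$, $W=1$, $u=0$.

**2) Campaigns.** A *campaign* is an integrable function $u:\mathbb R_+\to\mathbb R^n_+$, representing purchased exposure. Put $U(t)=\int_0^tu$. The *allocation* of the campaign is $V=U(\infty)$, and its *cost* is $c^\top V$ for a fixed price vector $c>0$. The cumulative advocacy and cumulative exposure are
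$$
s(t)=\int_0^ty,\qquad r(t)=\int_0^tp=Ws(t)+U(t).
$$

**3) Standing assumptions.** Let $R_i=\beta_i/\gamma_i$, $R=\operatorname{diag}(R_i)$, $\Gamma=\operatorname{diag}(\gamma_i)$ and $\mathcal R(x)=\rho(WR[x])$. We assume
$$
x(0)=x^0\in(0,1)^n,\qquad y(0)=0,\qquad \mathcal R(x^0)<1<\mathcal R(\mathbf 1). \tag{2}
$$
Thus the initial support cannot sustain advocacy, while full support can. We use the Perron–Frobenius theorem and the comparison principle for cooperative differential inequalities without further comment. The letter $C$ denotes positive constants that may change from line to line.

## 3 Basic Properties: Failure and Outbreak

The signs of (1) on the boundary show that $\mathcal A=\{(x,y):0\le y\le x\le\mathbf 1\}$ is positively invariant. Solutions are therefore global, $x$ is non-decreasing, and $\dot y\ge-\Gamma y$.

We recall the theorem of Lajmanovich and Yorke [17]. If $W$ is irreducible and $\rho(WR)>1$, then the SIS system $\dot y_i=\beta_i(1-y_i)(Wy)_i-\gamma_iy_i$ has an equilibrium $y^*>0$ that is globally asymptotically stable in $[0,1]^n\setminus\{0\}$.

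**Proposition 3.1.** *Consider any campaign and any initial state in $\mathcal A$ with $x(0)>0$. Then:*

*(i) either $r$ and $s$ are bounded and $y(t)\to0$ (failure), or every $r_i$ and $s_i$ diverges and $(x(t),y(t))\to(\mathbf 1,y^*)$ (outbreak);*

*(ii) if $\mathcal R(x(t))>1$ and $y(t)\ne0$ at some time, there is an outbreak.*

*Proof.* (i) Suppose $s_i(\infty)<\infty$. Then $\int_0^\infty y_ip_i<\infty$, and integrating (1) gives $\int_0^\infty x_ip_i<\infty$. Hence $r_i(\infty)<\infty$, and $s_j(\infty)<\infty$ whenever $W_{ij}>0$. By irreducibility, the $s_i$ and $r_i$ are either all bounded or all divergent.

In the first case $p$ is integrable, so $y\to0$. In the second case $x\to\mathbf 1$. Choose $\theta<1$ with $\theta\mathcal R(\mathbf 1)>1$. Comparison with the SIS system in which $1-y_i$ is replaced by $\theta-y_i$ keeps $y$ away from $0$ for large times. Since $u$ is integrable, the limit set of $y$ is a compact invariant set of the SIS system. It excludes $0$, so it equals $\{y^*\}$.

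(ii) Suppose there is failure. For large times $y\neq0$ and $\Gamma^{-1}\dot y\ge(B-I)y$, where $B=R[x(\infty)-\theta\mathbf 1]W$ and $\theta>0$ is small enough that $B$ is nonnegative and irreducible with $\rho(B)>1$. If $v$ is a left Perron vector of $B$, then $v^\top\Gamma^{-1}y$ is eventually positive and non-decreasing. This contradicts $y\to0$. ∎

A campaign is *successful* if it causes an outbreak from (2). From that initial state, $y(t)=0$ forces $y=p=0$ almost everywhere on $[0,t]$, and hence $x(t)=x^0$. A campaign therefore succeeds if and only if $\mathcal R(x(t))>1$ at some time.

## 4 Balance Law

The analysis in [1] rests on a planar invariant of motion. On a controlled network, we use instead an identity between purchased and total exposure.

**Definition 4.1.** For $r\in\mathbb R^n_+$, let
$$
X_i(r_i)=1-(1-x_i^0)e^{-\alpha_ir_i},\qquad \Phi_i(r_i)=R_i\int_0^{r_i}X_i,\qquad G(r)=r-W\Phi(r).
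$$
Write $\Phi'(r)=R[X(r)]$ and $M(r)=W\Phi'(r)$.

Each $\Phi_i$ is increasing, strictly convex and $R_i$-Lipschitz, so each $G_i$ is concave. Along solutions, $x=X(r)$.

**Proposition 4.1.** *For every campaign,*
$$
s=\Phi(r)-\ell,\qquad U=G(r)+W\ell,\qquad\text{where}\quad \ell_i=\frac{y_i}{\gamma_i}+R_i\int_0^ty_ip_i\ge0. \tag{3}
$$
*Moreover,*
$$
\frac{y_i^2}{2x_i}+\gamma_i\int_0^t\frac{y_i^2}{x_i}\le\beta_i\int_0^ty_ip_i. \tag{4}
$$

*Proof.* Integrating $\dot y_i/\gamma_i=R_iX_i(r_i)\dot r_i-R_iy_ip_i-y_i$ gives the first identity, and $U=r-Ws$ gives the second. Since $\dot x_i\ge0$,
$$
\frac{d}{dt}\frac{y_i^2}{2x_i}\le\frac{y_i\dot y_i}{x_i}\le\beta_iy_ip_i-\gamma_i\frac{y_i^2}{x_i},
$$
which yields (4). ∎

The integral $\int y_ip_i$ measures exposure that reaches people who are already advocating. When this waste is small, (3) reduces to $U\approx G(r)$, which motivates the next definition.

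**Definition 4.2.** The *safe set* is $\mathcal S=\{V\ge0: V\le G(r)\text{ for some }r\ge0\}$. Let
$$
E_k=\max\{\theta:\ \theta e_k\le G(r),\ r\ge0\},\qquad E=\min_kc_kE_k,\qquad \mathcal K=\{k:c_kE_k=E\}. \tag{5}
$$

Each $E_k$ is the value of a convex program in $n+1$ variables.

**Lemma 4.1.** *(i) The set $\mathcal S$ is convex and compact. There is $v>0$ such that $v^\top G(r)\le C-(\mathcal R(\mathbf 1)-1)v^\top r$ for all $r\ge0$.*

*(ii) For each $k$ there are $\sigma^*>0$ and smooth functions $\phi:[0,\sigma^*]\to\mathbb R_+^n$ and $h:[0,\sigma^*]\to\mathbb R_+$ with*
$$
\phi(0)=0,\qquad\phi_k(\sigma)=\sigma,\qquad\phi'>0,\qquad G(\phi(\sigma))=h(\sigma)e_k.
$$
*Moreover, $h'>0$ on $[0,\sigma^*)$ and $h(\sigma^*)=E_k$. With*
$$
r^*=\phi(\sigma^*),\qquad x^*=X(r^*),\qquad\zeta=\phi'(\sigma^*),\qquad M^*=M(r^*),
$$
*we have $\mathcal R(x^*)=1$ and $M^*\zeta=\zeta$.*

*(iii) Let $w>0$ satisfy $w^\top M^*=w^\top$ and $w_k=c_k$. Then*
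$$
Q(r):=c_kE_k-w^\top G(r)=\sum_iw_i\int_{r_i^*}^{r_i}\Big(\frac{X_i}{x_i^*}-1\Big)\ge0,
$$
*with equality only at $r^*$. If $k\in\mathcal K$, then $w_j<c_j$ for every $j\ne k$.*

*Proof.* See Appendix A. ∎

## 5 Asymptotic and Transient Behavior of Cheap Campaigns

### 5.1 Asymptotic Behavior

We first ask only that an outbreak eventually occur.

**Lemma 5.1.** *If $\bar r\ge0$ and $U(t_1)\le G(\bar r)$, then $r(t_1)\le\bar r$.*

*Proof.* Put $f=s-\Phi(\bar r)$. On $[0,t_1]$ we have $r=Ws+U\le\bar r+Wf$. By (3),
$$
\Gamma^{-1}\dot f\le\Phi(r)-s\le RWf_+-f,
$$
where $f_+$ is the positive part. Since $f(0)\le0$, Grönwall's inequality gives $f_+=0$ on $[0,t_1]$. ∎

**Theorem 5.1.** *Assume (2).*

*(i) If $V\in\mathcal S$, every campaign with allocation $V$ fails. If $V\in\mathbb R_+^n\setminus\mathcal S$, every campaign with allocation $V$ and sufficiently small $\|u\|_\infty$ succeeds.*

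*(ii) The infimum cost of a successful campaign is $E$, and it is not attained.*

*(iii) If the costs of a sequence of successful campaigns tend to $E$, every limit point of their allocations has the form $E_ke_k$ with $k\in\mathcal K$.*

*Proof.* (i) The first claim follows from Lemma 5.1. For the second, take a sequence of failing campaigns with allocation $V$ and $\|u\|_\infty\to0$. We show that $V\in\mathcal S$.

Put $\mu_i=\sup_ty_i(t)$ and $\hat x=x(\infty)$, so that $\mathcal R(\hat x)\le1$. With $\hat p_i=(W\mu)_i+\|u\|_\infty$ we have $\dot y_i\le\beta_i(\hat x_i-y_i)\hat p_i-\gamma_iy_i$. Since $y_i(0)=0$, it follows that $\mu_i\le R_i(\hat x_i-\mu_i)\hat p_i$. Every limit point of $(\mu,\hat x)$ thus satisfies
$$
\mu\le R[\hat x-\mu]W\mu,\qquad\mathcal R(\hat x)\le1.
$$
If such a limit had $\mu\ne0$, then $R[\hat x]W\mu$ would strictly exceed $\mu$ on the support of $\mu$, which implies $\mathcal R(\hat x)>1$. Hence $\mu\to0$.

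By (3), $V=G(r(\infty))+O(|\mu|\,|r(\infty)|)$. Lemma 4.1(i) now shows that $r(\infty)$ is bounded along the sequence. A limit point $r$ satisfies $V=G(r)$, so $V\in\mathcal S$.

(ii) The convex set $\mathcal S$ contains $0$ and every $E_je_j$. A successful allocation therefore has $\sum_jV_j/E_j>1$, and hence $c^\top V>E$. Conversely, by (i), each allocation $(E_k+\theta)e_k$ with $\theta>0$ succeeds when spent slowly.

(iii) By the proof of (ii), a limit point has the form $V=\sum_{j\in\mathcal K}\lambda_jE_je_j$ with $\lambda_j\geq 0$ and $\sum_j\lambda_j=1$. Suppose two weights are positive. Let $r^{*j}$ be the point $r^*$ for target $j$. These points are distinct, because their images under $G$ are. By strict convexity of the $\Phi_i$, the positive vector $\bar r=\sum_j\lambda_jr^{*j}$ satisfies $G(\bar r)\ge V$, with strict inequality in some coordinate $i$.

Lower $\bar r_i$ slightly. Coordinate $i$ stays strict, no other $G_j$ decreases, and $G_j$ increases strictly if $j\neq i$ and $W_{ji}>0$. By irreducibility, repeating this step produces $r\ge0$ with $G(r)>V$. All allocations near $V$ are then safe, a contradiction. ∎

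The triggering event in [1] is brief. To compare it with a patient campaign, let $E^{\rm short}$ be the infimum cost of successful campaigns that vanish after time $1$.

**Theorem 5.2.** *Approximating $E^{\rm short}$ within relative error $1/(10n^2)$ is NP-hard. This holds even when $W$ is symmetric and all groups have the same rates, price and initial support.*

*Proof.* Let $A$ be the adjacency matrix of a connected graph with $n\ge2$ vertices and clique number $\omega$. Computing $\omega$ is NP-hard [18]. The Motzkin–Straus theorem [19] gives $f^\top Af\le(1-1/\omega)(\mathbf 1^\top f)^2$ for $f\ge0$. As in Wilf's eigenvalue bound [20], the Cauchy–Schwarz inequality then gives
$$
\rho(A[x])=\rho\big([x]^{1/2}A[x]^{1/2}\big)\le(1-1/\omega)\mathbf 1^\top x.
$$
Set $N=20n^2$ and
$$
\alpha_i=\gamma_i=c_i=1,\qquad\beta_i=N^4,\qquad W=N^{-3}A,\qquad x^0_i=N^{-3}.
$$
Then $\mathcal R(x)=N\rho(A[x])$ and (2) holds. With $B=\omega/(N(\omega-1))\in[1/N,2/N]$, we have $\mathcal R(x)\le\mathbf 1^\top x/B$. We claim that
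$$
(1-2/N)B\le E^{\rm short}\le(1+2/N)B. \tag{6}
$$

For the upper bound, divide $(1+2/N)B$ equally over a maximum clique. Each of its vertices receives an amount $\theta\le2/N$, so it has $x_i(1)\ge1-e^{-\theta}\ge(1-1/N)\theta$. Hence $\mathcal R(x(1))\ge(1+2/N)(1-1/N)>1$.

For the lower bound, suppose a short campaign of cost at most $(1-2/N)B$ succeeds. Then $\mathbf 1^\top Ws(t)=1/(2N^2)$ at some time $t$. We have $t>1$ because $\mathbf 1^\top Ws(1)\le n^2N^{-3}$. Write $x=x(t)$. From $x\le x^0+r(t)$ we obtain $\mathbf 1^\top x\le(1-1/N)B$, so the symmetric matrix $N[x]^{1/2}A[x]^{1/2}$ has Euclidean operator norm at most $1-1/N$.

On $[1,t]$ we have $\dot y\le N[x]Ay-y$. Thus $f=s(t)-s(1)$ satisfies $f\le x+N[x]Af$, and consequently
$$
\|[x]^{-1/2}f\|_2\le N(\mathbf 1^\top x)^{1/2},\qquad\mathbf 1^\top f\le N\mathbf 1^\top x\le2.
$$
Also $\mathbf 1^\top s(1)\le\mathbf 1^\top x\le1$. Hence $\mathbf 1^\top Ws(t)\le3nN^{-3}<1/(2N^2)$, a contradiction. This proves (6).

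An approximation with relative error $2/N$ lies between $(1-2/N)^2B$ and $(1+2/N)^2B$. The values of $B$ for different $\omega$ differ by a factor greater than $1+n^{-2}=1+20/N$. These intervals are therefore disjoint, and the approximation determines $\omega$. ∎

**Remark 5.1.** The ratio $E^{\rm short}/E$ is unbounded already for $n=1$. Take $\alpha=\gamma=c=1$ and $W=1/(\beta x^*)$, with $x^0<x^*<1$. Then
$$
E=\int_{x^0}^{x^*}\frac{1-x/x^*}{1-x}\,dx<1,\qquad\sigma^*=\ln\frac{1-x^0}{1-x^*}.
$$
Consider a short campaign with $V\le\sigma^*-2$. While $Ws\le1$, we have $\dot y\le-\theta y$ after time $1$, where $\theta=1-X(\sigma^*-1)/x^*>0$. Thus $Ws\le(1+1/\theta)/(\beta x^*)$, which is less than $1$ for large $\beta$, and the campaign fails. For such $\beta$ we get $E^{\rm short}\ge\sigma^*-2$, and $\sigma^*\to\infty$ as $x^*\to1$.

### 5.2 Transient Behavior

We now impose a deadline. Fix a target $\bar x\in(0,1)^n$ with $\mathcal R(\bar x)>1$, and let
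$$
J(T)=\inf\{c^\top V:\ x(T)\ge\bar x\}.
$$
Every campaign that meets the deadline is successful. The network and the target are fixed as $T\to\infty$, and we write $\delta=T^{-1/2}$. Error terms are uniform over the stated time ranges.

**Definition 5.1.** For $k\in\mathcal K$, with the notation of Lemma 4.1, let
$$
g_i(\sigma)=\frac{w_iR_iX_i(\phi_i(\sigma))}{x_i^*},\qquad m=\sum_ig_i(\phi_i')^2,\qquad\Lambda(\sigma)=\int_0^\sigma\sqrt m,\qquad L=\Lambda(\sigma^*),
$$
$$
a_i=\frac{w_i}{\beta_ix_i^*},\qquad\tau=\sum_i\frac{w_i\zeta_i}{\gamma_i},\qquad\kappa=\sum_iw_i\alpha_i\frac{1-x_i^*}{x_i^*}\zeta_i^2,\qquad\Theta=\Big(\frac{4\pi^2\tau^2}{\kappa L^2}\Big)^{1/3}.
$$
We write $L_k$ and $\Theta_k$ when the dependence on $k$ matters.

Here $L$ is a length of the path $\phi$, and $a^\top y$ is a weighted total of advocacy. With $P=2\pi^2\tau^2/\kappa=L^2\Theta^3/2$, we have for $\varepsilon>0$
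$$
\int_{-\infty}^\infty\frac{\tau\,dz}{\varepsilon+\kappa z^2/2}=\sqrt{P/\varepsilon}. \tag{7}
$$

For a campaign of cost $E+\eta$, define
$$
D(t)=\sum_i\frac{w_i}{x_i^*}\int_0^ty_ip_i,\qquad b(t)=(c-w)^\top V+w^\top(V-U(t)),\qquad z(t)=\frac{a^\top(s(t)-\Phi(r^*))}{\tau}.
$$
The function $D$ is the accumulated waste. The function $b$ is nonnegative and non-increasing. By Lemma 4.1(iii), it controls both the spending outside group $k$ and the spending after time $t$. The coordinate $z$ is non-decreasing, with $\tau\dot z=a^\top y$. Since $(W^\top w)_i=w_i/(R_ix_i^*)$, multiplying the second identity in (3) by $w^\top$ gives
$$
a^\top y+D+b=\eta+Q(r). \tag{8}
$$

The next two lemmas describe the approach to $r^*$ and the passage through it.

**Lemma 5.2.** *Consider successful campaigns indexed by $T$, with $\eta=O(\delta^2)$ and $V\to E_ke_k$ for some $k\in\mathcal K$. Let $t_*$ be the first time at which $r_i=r_i^*$ for some $i$. Then:*

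*(i) $|r(t_*)-r^*|$, $D(t_*)$ and $b(t_*)$ are $O(\delta^2)$;*

*(ii) on $[0,t_*]$, we have $r=\phi(r_k)+O(\delta)$ and $s=\Phi(r)+O(\delta)$;*

*(iii) there is a function $\nu$ on $[0,t_*]$ such that*
$$
\int_0^t\nu=\Lambda(r_k(t))+O(\delta),\qquad\int_0^{t_*}\nu^2\le D(t_*)+O(\delta^3).
$$

*Proof.* See Appendix B. ∎

**Lemma 5.3.** *Let $k\in\mathcal K$. Consider campaigns with $0\le\eta=O(\delta^2)$ and $r(t_0)=r^*+O(\delta)$ at some time $t_0$. Then $z(t_0)=O(\delta)$. Moreover, there is a constant $z_0>0$ such that, for large $T$ and whenever $|z(t)|\le z_0$,*
$$
r=r^*+z\zeta+O(z^2+\delta^2), \tag{9}
$$
$$
\tau\dot z=\eta-D(t_0)-b+\tfrac\kappa2z^2+O(|z|^3+\delta^3). \tag{10}
$$

*Proof.* See Appendix C. ∎

**Theorem 5.3.** *Assume (2), and let $\bar x\in(0,1)^n$ satisfy $\mathcal R(\bar x)>1$. As $T\to\infty$,*
$$
J(T)=E+\min_{k\in\mathcal K}\Big(\frac{L_k^2}{T}+\frac{3L_k^2\Theta_k}{2T^{4/3}}\Big)+O(T^{-3/2}).
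$$

*Proof.* **Upper bound.** Fix $k\in\mathcal K$. We construct a campaign with excess cost
$$
\eta=L^2T^{-1}+\tfrac12L^2\Theta T^{-4/3}
$$
that reaches $\bar x$ by time $T+\Theta T^{2/3}+C\sqrt T$. Applying the construction with $T-\Theta T^{2/3}-C\sqrt T$ in place of $T$ then meets the deadline at the claimed cost.

*Step 1: the campaign.* Let $\sigma(t)=\Lambda^{-1}(Lt/T)$, and define $t_1<T$ by $\sigma(t_1)=\sigma^*-\delta$. On $[0,t_1]$ take $U(t)=h(\sigma(t))e_k$. Spend the remaining budget on group $k$ at a constant rate during $[t_1,t_1+1]$, and then stop.

*Step 2: the waste.* On $[0,t_1]$ put $\tilde r=\phi(\sigma)$, $\tilde p=\dot{\tilde r}$ and $\tilde y=\Phi'(\tilde r)\tilde p$. Differentiating $U=G(\tilde r)$ gives $\tilde p=W\tilde y+u$. Since $\tilde r$ is a smooth function of $t/T$, we have $\tilde p,\tilde y=O(\delta^2)$ and $\dot{\tilde y}=O(\delta^4)$.

Lemma 5.1 gives $r\le\tilde r$. Hence $f=y-\tilde y$ satisfies
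$$
\Gamma^{-1}\dot f\le(\Phi'(\tilde r)W-I)f+C\delta^4\mathbf 1,\qquad f(0)\le0.
$$
Because $\phi'>0$ and $\sigma\le\sigma^*-\delta$,
$$
\Phi'(\tilde r)\le(1-\delta/C)\,\Phi'(r^*). \tag{11}
$$
As $W\Phi'(r^*)\zeta=\zeta$, the constant vector $K\delta^3\Phi'(r^*)\zeta$ is a supersolution for a large fixed $K$. Thus $y\le\tilde y+O(\delta^3)$ and $p\le\tilde p+O(\delta^3)$. It follows that
$$
D(t_1)\le\int_0^{t_1}m(\sigma)\dot\sigma^2\,dt+O(\delta^3)\le L^2/T+O(\delta^3),\qquad\ell(t_1)=O(\delta^2).
$$

*Step 3: the position at $t_1$.* Let $d=\tilde r(t_1)-r(t_1)\ge0$. By (3), convexity and (11),
$$
d=W\big(\Phi(\tilde r)-\Phi(r)\big)+W\ell\le(1-\delta/C)M^*d+W\ell.
$$
Multiplying by $w^\top$ gives $d=O(\delta)$. Lemma 5.3 therefore applies with $t_0=t_1$. We have $z(t_1)\le0$, so (10) gives $-C\delta\le z(t_1+1)<\delta$.

*Step 4: the passage.* After time $t_1+1$ we have $b=0$. While $z\le\delta$, (10) gives
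$$
\tau\dot z\ge\tfrac12L^2\Theta T^{-4/3}-C\delta^3+\tfrac\kappa2z^2.
$$
By (7), $z$ reaches $\delta$ within a time $\Theta T^{2/3}+O(\sqrt T)$. Fix a small $z_1\in(0,z_0)$. For $\delta\le z\le z_1$, (10) gives $\tau\dot z\ge\kappa z^2/4$, so $z$ reaches $z_1$ within a further time $O(\sqrt T)$. By (9), the state then lies in
$$
\{(x,y)\in\mathcal A:\ x\ge X(r^*+z_1\zeta/2),\ a^\top y\ge\kappa z_1^2/4\}.
$$
This set is compact and independent of $T$. By Proposition 3.1, the uncontrolled solution from each of its points has $x\to\mathbf 1$. Continuous dependence, compactness and monotonicity of $x$ give a uniform time after which $x>\bar x$. This completes the construction.

**Lower bound.** By the upper bound, it suffices to consider campaigns that meet the deadline with $\eta=O(\delta^2)$. By Theorem 5.1(iii), any sequence of them splits into finitely many subsequences, along each of which $V\to E_ke_k$ for some $k\in\mathcal K$. Fix one. Apply Lemma 5.2, and Lemma 5.3 with $t_0=t_*$.

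Let $t_\pm$ be the first times at which $z=\pm\delta$. By (9), $r(t_\pm)=r^*\pm\delta\zeta+O(\delta^2)$. Since $\mathcal R(\bar x)>\mathcal R(x^*)$, some $\bar x_i$ exceeds $x_i^*$. Hence $t_-<t_*<t_+<T$ for large $T$.

Put $\Delta=T-t_-$. Lemma 5.2(iii) and the Cauchy–Schwarz inequality on $[0,t_-]$ give
$$
D(t_*)\ge\frac{(L-C\delta)^2}{T-\Delta}-C\delta^3\ge\frac{L^2}T+\frac{L^2\Delta}{T^2}-C\delta^3. \tag{12}
$$
Set $\varepsilon=\eta-D(t_*)+C_1\delta^3$. For a large enough constant $C_1$, equation (10) on $[t_-,t_+]$ reads
$$
\tau\dot z=\varepsilon+\tfrac\kappa2z^2-b-\psi,\qquad0<\psi(t)=O(\delta^3). \tag{13}
$$
Evaluating at $z=0$ shows that $\varepsilon>0$. The part of the integral (7) over $|z|>\delta$ is at most $4\tau/(\kappa\delta)$, so
$$
\Delta\ge t_+-t_-\ge\sqrt{P/\varepsilon}-C\sqrt T. \tag{14}
$$
Combining (12) and (14),
$$
\eta-\frac{L^2}T\ \ge\ \varepsilon+\frac{L^2\Delta}{T^2}-C\delta^3\ \ge\ \varepsilon+\frac{L^2}{T^2}\sqrt{\frac P\varepsilon}-C\delta^3. \tag{15}
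$$
The function $\varepsilon+L^2T^{-2}\sqrt{P/\varepsilon}$ has its unique minimum at $\varepsilon=\frac12L^2\Theta T^{-4/3}$, where it equals $\frac32L^2\Theta T^{-4/3}$. ∎

Inequality (15) displays the campaigner's trade-off. A larger margin $\varepsilon$ shortens the silence but must be paid for. A longer silence leaves less time for campaigning, which increases the waste. The next theorem shows that this trade-off determines the trajectory.

**Theorem 5.4.** *Under the assumptions of Theorem 5.3, take a sequence $T\to\infty$ and campaigns that meet the deadline $T$ at cost $J(T)+o(T^{-4/3})$. The sequence splits into finitely many subsequences, along each of which $V\to E_ke_k$ for some $k\in\mathcal K$ and the following hold.*

*(i) (Initial wave.) For each $\lambda\in[0,1)$,*
$$
\int_0^{\lambda T}y(t)\,dt\longrightarrow\Phi\big(\phi(\Lambda^{-1}(\lambda L))\big).
$$
*In particular, for fixed $0\le\lambda_1<\lambda_2<1$, the mean of each $y_i$ over $[\lambda_1T,\lambda_2T]$ has exact order $1/T$.*

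*(ii) (Incubation.) For each $\lambda\in(0,1)$, at the time $t_\lambda=T-\lambda\Theta T^{2/3}$,*
$$
x(t_\lambda)\longrightarrow x^*,\qquad T^{4/3}\,a^\top y(t_\lambda)\longrightarrow\frac{L^2\Theta}{2\sin^2(\pi\lambda)}.
$$
*The spending after $t_\lambda$ and the total spending outside group $k$ are both $o(T^{-4/3})$.*

*(iii) (Outbreak.) At some time $t\le T$ with $T-t=o(T^{2/3})$, the advocacy $a^\top y(t)$ exceeds a positive constant independent of $T$.*

*Proof.* We use the splitting and the notation of the preceding lower bound. By Theorem 5.3, the inequalities in (15) are now equalities up to $o(T^{-4/3})$. Together with (14), this gives
$$
\varepsilon\sim\tfrac12L^2\Theta T^{-4/3},\qquad T-t_-\sim t_+-t_-\sim\Theta T^{2/3}. \tag{16}
$$

(i) Since $\varepsilon>0$, we have $D(t_*)\le\eta+O(\delta^3)=(L^2+o(1))/T$. Also $\int_0^{t_-}\nu=L+O(\delta)$. Expanding the square and using Lemma 5.2(iii) gives
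$$
\int_0^{t_-}(\nu-L/T)^2=o(1/T).
$$
By the Cauchy–Schwarz inequality, $\int_0^{\lambda T}\nu\to\lambda L$. Thus $\Lambda(r_k(\lambda T))\to\lambda L$, and Lemma 5.2(ii) gives the limit. Each coordinate of this limit is strictly increasing in $\lambda$, which gives the statement about means.

(ii) Let $\vartheta=\arctan\big(z\sqrt{\kappa/(2\varepsilon)}\big)$ and $\Omega=\pi\sqrt{\varepsilon/P}$. Equation (13) becomes
$$
\Omega-\dot\vartheta=\Omega\,\frac{b+\psi}{\varepsilon}\cos^2\vartheta\ge0. \tag{17}
$$
By (16), $\vartheta(t_\pm)\to\pm\pi/2$ and $\Omega\,(t_+-t_-)\to\pi$. The integral of (17) over $[t_-,t_+]$ therefore tends to $0$. It follows that $\vartheta(t_\lambda)\to\pi/2-\pi\lambda$.

Fix $\lambda'\in(\lambda,1)$. On $[t_{\lambda'},t_\lambda]$ we have $b\ge b(t_\lambda)$, and $\cos^2\vartheta$ is bounded away from zero. Moreover, $\Omega\,(t_\lambda-t_{\lambda'})\to\pi(\lambda'-\lambda)$. The vanishing of the integral thus forces $b(t_\lambda)=o(\varepsilon)$, which proves both claims about spending. Finally, (13) gives
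$$
a^\top y(t_\lambda)=\frac{\varepsilon}{\cos^2\vartheta(t_\lambda)}+o(\varepsilon),
$$
and (9) gives $x(t_\lambda)\to x^*$.

(iii) Fix $z_1>0$ so small that, by (9), $z\le z_1$ is incompatible with $x\ge\bar x$. Then $z=z_1$ at some time in $(t_+,T]$, and $T-t_+=o(T^{2/3})$ by (16). At that time $b\le b(t_*)=O(\delta^2)$. For small $z_1$, (10) gives $a^\top y\ge\kappa z_1^2/4-O(\delta^2)$. ∎

**Remark 5.2.** For the single population of [1], take $W=\alpha=c=1$ and $0<x^0<\gamma/\beta<1$. Then $x^*=\gamma/\beta$, $a=1/\gamma$, and
$$
E=1-\frac{\beta x^0}{\gamma}-\frac{\beta-\gamma}{\gamma}\ln\frac{1-x^0}{1-\gamma/\beta},\qquad L=\frac\beta\gamma\int_{x^0}^{\gamma/\beta}\frac{\sqrt x}{1-x}\,dx,\qquad\Theta^3=\frac{4\pi^2}{\gamma(\beta-\gamma)L^2}.
$$

## 6 Conclusion

Permanent belief and temporary advocacy make slow campaigns efficient. With unlimited time, the least-cost problem reduces to $n$ convex programs and selects a single group, whereas the problem for short campaigns is NP-hard. With a distant deadline, cost minimization produces the incubation–outbreak pattern of [1]. Advocacy averages order $T^{-1}$ during the campaign, falls to order $T^{-4/3}$ for a period of order $T^{2/3}$, and then rises to order one. In this model, a movement that stops spending and fades from view may be exactly on schedule.

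The results assume known parameters, linear prices and a deterministic population, and the error terms are not uniform in the network. Because the optimal margin is only of order $T^{-4/3}$, it would be interesting to determine how uncertainty about the parameters changes the chosen incubation period.

## Appendix A. Proof of Lemma 4.1

Convexity of $\mathcal S$ follows from concavity of $G$. Let $v>0$ be a left Perron vector of $WR$. Since $\Phi_i(r_i)\ge R_i(r_i-1/\alpha_i)$, the inequality in (i) holds. Hence $\{r\ge0:G(r)\ge0\}$ is compact, and so is $\mathcal S$.

Fix $k$, and let $\hat M$ denote $M$ with row and column $k$ deleted. Irreducibility gives $\rho(\hat M)<1$ whenever $\rho(M)\le1$. Starting from $r=0$, the implicit function theorem therefore solves the equations $G_j(r)=0$, $j\ne k$, as a smooth curve $r=\phi(\sigma)$ with $\sigma=r_k$, for as long as $\rho(M(\phi))\le1$. (For $n=1$ there is nothing to solve.) The derivative is
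$$
(\phi_j')_{j\ne k}=\sum_{l\ge0}\hat M^l\,(M_{jk})_{j\ne k},
$$
which is positive by irreducibility.

Put $h=G_k(\phi)$. Then $(I-M(\phi))\phi'=h'e_k$. Multiplication by a left Perron vector shows that $h'$ has the sign of $1-\rho(M(\phi))$. The curve thus stays in the compact set $\{r\ge0:G(r)\ge0\}$. It is monotone, and the implicit function theorem applies at its endpoint. It therefore extends smoothly to a first finite $\sigma^*$ at which $\rho(M(\phi))=1$, and $\sigma^*>0$ by (2). There $h'=0$, so $M^*\zeta=\zeta$.

From $(W^\top w)_i=w_i/(R_ix_i^*)$ we get $\partial_i(w^\top G)=w_i(1-X_i/x_i^*)$. So $w^\top G$ has its unique maximum $c_kh(\sigma^*)$ at $r^*$. If $\theta e_k\le G(r)$, it follows that $\theta\le h(\sigma^*)$. Hence $E_k=h(\sigma^*)$, and the formula for $Q$ follows by integration.

Finally, let $k\in\mathcal K$ and $j\ne k$. The point $r^{*j}$ for target $j$ differs from $r^*$, so
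$$
w_jE_j=w^\top G(r^{*j})<E\le c_jE_j. \qquad ∎
$$

## Appendix B. Proof of Lemma 5.2

(i) Let $\mu=|(V-E_ke_k)_+|$, which tends to $0$, and let $d=r^*-r(t_*)\ge0$. By (3), $G(r(t_*))\le V\le G(r^*)+\mu\mathbf 1$. Therefore
$$
M(0)d\le W\big(\Phi(r^*)-\Phi(r(t_*))\big)\le d+\mu\mathbf 1.
$$
One coordinate of $d$ vanishes and $M(0)$ is irreducible. Following edges from that coordinate gives $d=O(\mu)$. Hence $Q(r(t_*))=O(\mu^2)$, and (8) gives $V_j=O(\eta+\mu^2)$ for $j\ne k$. Also $V_k-E_k\le\eta/c_k$. Thus $\mu\le C(\eta+\mu^2)$, and since $\mu\to0$ we conclude that $\mu=O(\delta^2)$. Item (i) now follows from (8).

(ii) Let $t\le t_*$. By (i) and (4), $y=O(\delta)$. Hence $\ell=O(\delta)$ and $s=\Phi(r)+O(\delta)$. Define $q_i=\Phi_i^{-1}(s_i)$. Then $q$ is continuously differentiable and non-decreasing. Since $x^0>0$,
$$
0\le q\le r\le r^*,\qquad r-q=O(\delta).
$$
Put $\sigma=q_k$ and $f=q-\phi(\sigma)$, so that $f_k=0$. For $j\ne k$, (3) gives $G_j(q)=O(\delta)$, while $G_j(\phi(\sigma))=0$. Subtracting,
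$$
|f_j|\le\sum_{i\ne k}M^*_{ji}|f_i|+O(\delta).
$$
As $\rho(\hat M^*)<1$, we obtain $f=O(\delta)$. This proves (ii).

(iii) Let $\xi_i=g_i\phi_i'/\sqrt m$, a smooth function on $[0,\sigma^*]$, and set $\nu=\xi(\sigma)^\top\dot q$. Note that $\xi^\top\phi'=\sqrt m$ and $\sum_i\xi_i^2/g_i=1$. Integrating by parts and using $f(0)=0$ and $\dot\sigma\ge0$,
$$
\int_0^t\nu=\Lambda(\sigma(t))+\xi(\sigma(t))^\top f(t)-\int_0^t\xi'(\sigma)^\top f\,\dot\sigma=\Lambda(r_k(t))+O(\delta).
$$
The Cauchy–Schwarz inequality gives $\nu^2\le\sum_ig_i(\sigma)\dot q_i^2$. On the other hand, (4) and $y_i=R_iX_i(q_i)\dot q_i$ give
$$
D(t_*)\ge\int_0^{t_*}\sum_i\frac{w_iR_i}{x_i^*}\,\frac{X_i(q_i)^2}{X_i(r_i)}\,\dot q_i^2\ge(1-C\delta)\int_0^{t_*}\sum_ig_i(\sigma)\dot q_i^2.
$$
Since $D(t_*)=O(\delta^2)$, the second estimate in (iii) follows. ∎

## Appendix C. Proof of Lemma 5.3

Put $d=r(t)-r^*$ and $\chi=|d|^2+\delta^2$. The three terms on the left of (8) are nonnegative, and $Q=O(|d|^2)$. Hence $y$, $D$, $b$ and $\ell$ are all $O(\chi)$. By the definition of $b$, we have $U_j=O(\chi)$ for $j\ne k$. The identity $w^\top U=E+\eta-b$ then gives $U=E_ke_k+O(\chi)$.

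Since $G(r)=E_ke_k+(I-M^*)d+O(|d|^2)$, equation (3) yields $(I-M^*)d=O(\chi)$. The kernel of $I-M^*$ is spanned by $\zeta$, so $d=\theta\zeta+O(\chi)$ for a scalar $\theta$. Moreover,
$$
s-\Phi(r^*)=\Phi'(r^*)d+O(\chi),\qquad a^\top\Phi'(r^*)\zeta=\tau.
$$
Thus $z=\theta+O(\chi)$, and
$$
d=z\zeta+O(|d|^2+\delta^2). \tag{18}
$$
In particular, $z(t_0)=O(\delta)$.

Choose $0<d_0<\min_ir_i^*$ so small that (18) implies $|d|\le C(|z|+\delta^2)$ whenever $|d|\le d_0$. Because $r$ is continuous and non-decreasing, $\mathcal I=\{t:|d(t)|\le d_0\}$ is an interval. For large $T$ it contains $t_0$ and does not contain $0$. At each finite endpoint of $\mathcal I$ we have $|d|=d_0$, and so $|z|>z_0$ for a constant $z_0>0$. Since $z$ is monotone, $\mathcal I$ contains every time at which $|z|\le z_0$. At such times $\chi=O(z^2+\delta^2)$, and (18) gives (9).

The Hessian of $Q$ at $r^*$ is diagonal, with entries $w_i\alpha_i(1-x_i^*)/x_i^*$. By (9) and Taylor's formula,
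$$
Q(r)=\tfrac\kappa2z^2+O(|z|^3+\delta^3).
$$
Between $t_0$ and $t$, monotonicity of $z$ gives $y=O(z(t)^2+\delta^2)$. Since $p=\dot r\ge0$,
$$
|D(t)-D(t_0)|\le C\big(z(t)^2+\delta^2\big)\,|r(t)-r(t_0)|=O\big(|z(t)|^3+\delta^3\big).
$$
Substituting the last two estimates into (8) proves (10). ∎
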